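# Superfluous Latents Vanish at β = 4/3 in Linear VAEs with Factorized Decoder Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A β-VAE switches off latent dimensions as its KL weight grows, and the survivors are often read as generative factors. Vu, Wan and Wei (2026) showed that a linear β-VAE with a learned full decoder covariance loses every latent for $\beta>1$, and they restore latents with a reconstruction penalty $\lambda$. We ask for which $(\beta,\lambda)$ the active latents can never outnumber the true factors. We answer this exactly in their model, with one learned decoder variance per coordinate. If $\sigma^2$ is the observation noise variance, the guarantee holds for all mixing matrices if and only if

$$\beta=1+2\lambda\sigma^2\qquad\text{or}\qquad \beta\ge\max\Big\{1+2\lambda\sigma^2,\ \frac{4-2\lambda\sigma^2}{3}\Big\}.$$

For the ordinary β-VAE the threshold is the universal constant $4/3$. It is also the exact threshold for the absence of spurious local minima when there are at least as many latents as factors. Below it, the worst-case ratio of active latents to factors lies between $\sqrt{\beta/(\beta-1)}-1$ and $\sqrt{\beta/(\beta-1)}$. The guarantees need no assumption on dimension, incoherence or signal strength.

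## 1. Introduction

Disentangled representation learning aims to give each generative factor its own latent coordinate. The number of factors is rarely known. One therefore trains a β-VAE (Higgins et al., 2017) with many latents and relies on the KL term to remove the excess.

Vu et al. (2026) study this removal in a linear-Gaussian model whose decoder learns a full noise covariance. They prove that the encoder gain contracts to zero for every $\beta>1$, and they counteract the collapse with the λβ-VAE objective. This leaves the opposite failure unexamined. *For which $(\beta,\lambda)$ can the model keep more latents than the data has factors?*

We keep their data model and objective, and restrict the decoder covariance to be diagonal. The likelihood then factorizes over coordinates, as it does in their image experiments, and correlations must pass through the latents. The restriction creates a feedback loop. If a learned variance falls well below the true noise level, noise in that coordinate looks like signal and attracts a latent. That latent lowers the residual variance further. We determine exactly when this loop can sustain a superfluous latent at the optimum.

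### Summary of Contributions

- **Exact Phase Diagram:** We find all $(\beta,\lambda)$ with $\beta>1$ for which global minimizers never have superfluous latents (Theorem 4.2). For $5/4<\beta<4/3$, raising $\lambda$ first removes the possibility of superfluous latents and later activates every latent.
- **Dimension-Free Bound on Overcounting:** With $s$ factors, an optimal β-VAE has at most $s\sqrt{\beta/(\beta-1)}$ active latents. This is tight up to an additive $s+1$ (Theorem 4.3).
- **Sharp Landscape Threshold:** For $\beta\ge4/3$ and at least $s$ latents, every stationary point of the β-VAE is a global minimum or a strict saddle. For every $\beta\in(1,4/3)$, spurious local minima occur (Theorem 4.4).
- **Retention of True Factors:** We give an explicit range of $\beta$ with exactly $s$ active latents, and a lower bound on the latent-factor mutual information (Proposition 4.6).

## 2. Related Work

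**Pruning in Linear VAEs.** Lucas et al. (2019) relate the linear VAE to probabilistic PCA (Tipping and Bishop, 1999) and show that the ELBO adds no spurious local optima. Wang and Ziyin (2022) find the global minima for general $\beta$, with a fixed or learned scalar decoder variance. Closest to our question, Ichikawa and Hukushima (2024) study one factor, two latents and unit decoder variance. They show that the extra latent fits noise when $\beta$ is below the noise variance. In these models the relevant eigenvectors do not depend on the decoder variance. With one variance per coordinate they do, and the closed-form solutions are lost. Wang et al. (2026) study the landscape of heteroscedastic probabilistic PCA, a model whose noise varies across samples.

**Factor Analysis and Common Information.** At $(\beta,\lambda)=(1,0)$ our objective reduces to maximum-likelihood factor analysis. Minimum-trace factor analysis recovers the true low-rank part under an incoherence condition (Saunderson et al., 2012). Without such a condition it can fail badly. Hasan et al. (2019, 2020) show that the minimum-determinant and minimum-trace programs can return $n-1$ latents for $n$ observations of a single factor. For $\lambda=0$, our reduced objective is a Lagrangian for the relaxed Wyner common information of $n$ variables, a quantity that Sula and Gastpar (2019) computed for two Gaussian vectors. Our results show that the relaxation caps the inflation of rank independently of $n$, and removes it at $\beta=4/3$. We know of no earlier result of this kind.

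**Borrowed Techniques.** The eigenvector description in Lemma 3.1 is standard in the works above. The optimality certificate in Lemma 3.2 is a geodesic convexity argument of the type used by Wiesel (2012) and Sra et al. (2018). Lemma 4.1 uses the classical bound of a noise variance by the reciprocal of a diagonal precision entry, which underlies the rank bounds of Guttman (1954).

## 3. Linear-Gaussian Framework

### 3.1 Generative Model and Objective

Following Vu et al. (2026), observations in $\mathbb R^n$ are

$$Y=\Gamma V+\tilde Z,\qquad V\sim\mathcal N(0,\Sigma_V),\qquad \tilde Z\sim\mathcal N(0,\sigma^2I_n).$$

Here $V$ and $\tilde Z$ are independent, $\sigma^2>0$, $\Sigma_V\succ0$ is diagonal, and $\Gamma\in\mathbb R^{n\times s}$ has rank $s$. Write $\Sigma=\Gamma\Sigma_V\Gamma^\top+\sigma^2I$. "Every model" means every choice of $n,s,\Gamma,\Sigma_V$, with $\sigma^2$ fixed.

The encoder is $X=BY+W\in\mathbb R^m$ with independent noise $W\sim\mathcal N(0,\Sigma_W)$, where $\Sigma_W\succ0$. The prior is $\mathcal N(0,I_m)$. The decoder is $\mathcal N(AX,\Sigma_Z)$, where **$\Sigma_Z\succ0$ is diagonal**. All four matrices are learned. The number of *active latents* is $\operatorname{rank}B$. Put

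$$\Sigma_X=B\Sigma B^\top+\Sigma_W,\qquad R=(I-AB)\Sigma(I-AB)^\top+A\Sigma_WA^\top .$$

The λβ-VAE adds $\lambda\,\mathbb E\|Y-AX\|^2$ to the β-VAE loss. We apply this penalty to the decoder mean, which is the convention behind the stationarity equations of Vu et al. Up to a constant, twice the population loss is

$$\mathcal L=\log\det\Sigma_Z+\operatorname{tr}\big[(\Sigma_Z^{-1}+2\lambda I)R\big]+\beta K,\qquad K=\operatorname{tr}\Sigma_X-\log\det\Sigma_W-m .$$

It is invariant under orthogonal changes of latent coordinates, which we call rotations. Throughout, $\beta>1$ and $\lambda\ge0$, and

$$\ell=2\lambda\sigma^2,\qquad \kappa=\sqrt{\beta/(\beta-1)} .$$

### 3.2 Stationary Points and the Balance Equation

Define

$$M=(\Sigma_Z^{-1}+2\lambda I)/\beta,\qquad a_i=\sigma^2M_{ii},\qquad T=M^{1/2}\Sigma M^{1/2},\qquad H=(I-T)_+ ,$$

where $(\cdot)_+$ is the positive part of a symmetric matrix. The vector $a$ ranges over $(\ell/\beta,\infty)^n$ and determines $\Sigma_Z$. The factor structure becomes

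$$T=\operatorname{diag}(a)+L,\qquad L\succeq0,\quad\operatorname{rank}L=s. \tag{1}$$

We also use the nondecreasing function

$$\eta(x)=1-\frac1{\beta-\ell/x},\qquad\text{which satisfies}\qquad M_{ii}(\Sigma_Z)_{ii}=1-\eta(a_i).$$

**Lemma 3.1 (Stationary Points).** *Fix $\Sigma_Z$. Up to rotation, the points stationary in $(A,B,\Sigma_W)$ are exactly the following. Choose $r\le m$ orthonormal eigenvectors $u_k$ of $T$ with eigenvalues $\mu_k>1$, and set*

$$A=M^{-1/2}\big[\sqrt{\mu_1-1}\,u_1,\dots,\sqrt{\mu_r-1}\,u_r,0,\dots,0\big],$$

$$\Sigma_W=\operatorname{diag}(\mu_1^{-1},\dots,\mu_r^{-1},1,\dots,1),\qquad B=\Sigma_WA^\top M.$$

*Such a point has $r$ active latents, $\Sigma_X=I$, $R=\Sigma-AA^\top\succ0$, and*

$$\mathcal L=\log\det\Sigma_Z+\beta\Big[\operatorname{tr}T-\sum_{k\le r}(\mu_k-1-\log\mu_k)\Big]. \tag{2}$$

*It is also stationary in $\Sigma_Z$ if and only if*

$$\Big(I-T+\sum_{k\le r}(\mu_k-1)u_ku_k^\top\Big)_{ii}=\eta(a_i)\quad\text{for all }i. \tag{3}$$

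Call a stationary point *saturated* if it uses all eigenvalues of $T$ above 1, counted with multiplicity. The matrix in (3) is $\preceq H$, with equality exactly in the saturated case. Hence every stationary point satisfies

$$\eta(a_i)\le H_{ii}\quad\text{for all }i, \tag{4}$$

and every saturated one satisfies the *balance equation*

$$\eta(a_i)=H_{ii}\quad\text{for all }i. \tag{5}$$

**Lemma 3.2 (Global Minimizers).**

1. *Global minimizers exist.*
2. *An unsaturated stationary point with $r<m$ is a strict saddle, meaning that its Hessian has a negative eigenvalue.*
3. *A saturated stationary point is the unique global minimizer up to rotation.*
4. *Equation (5) has exactly one solution $a$. Let $r^*$ be the number of eigenvalues above 1 of the corresponding $T$. Every global minimizer has $\min(m,r^*)$ active latents.*

Both lemmas are proved in Appendix A. They reduce our question to a comparison of $r^*$ with $s$.

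## 4. Superfluous Latents and Their Removal

### 4.1 The Phase Diagram

By (1), $T$ can have more than $s$ eigenvalues above 1 only if some $a_i>1$. The next lemma limits $H_{ii}$ at such a coordinate. The factor 4 in it is the source of the threshold.

**Lemma 4.1 (Quarter Bound).** *Let $c<1<b$, and let $T$ be symmetric with $T\succeq cI+(b-c)e_ie_i^\top$. Then*

$$\big((I-T)_+\big)_{ii}\le\frac{(1-c)^2}{4(b-c)}<\frac{1-c}{4}.$$

**Theorem 4.2 (Phase Diagram of the λβ-VAE).**

1. *If $\beta<1+\ell$, then $r^*=n$ in every model.*
2. *If $\beta=1+\ell$, then $r^*=s$ in every model. For $m\ge s$, the optimum has $\Sigma_Z=\sigma^2I$ and $AA^\top=\Gamma\Sigma_V\Gamma^\top$.*
3. *If $1+\ell<\beta<(4-\ell)/3$, then some model has $r^*=s+1$.*
4. *If $\beta>1+\ell$ and $\beta\ge(4-\ell)/3$, then $r^*\le s$ in every model.*

*In cases 2 and 4, the solution of (5) has $a_i\le1$ for all $i$.*

*Proof Sketch.* Since $H\succeq0$, the balance equation forces every $a_j\ge c:=\ell/(\beta-1)$. A coordinate with $a_i>1$ needs $H_{ii}\ge\eta(1)$, while Lemma 4.1 gives $H_{ii}<(1-c)/4$. These conflict exactly when $3\beta\ge4-\ell$. For the converse, we couple two groups of coordinates through tight frames so that Lemma 4.1 is nearly an equality on one whole group. See Appendix B.

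The triangle in case 3 has no counterpart for a full decoder covariance. There, eliminating $\Sigma_Z$ leaves $(1-\beta)\log\det R+2\lambda\operatorname{tr}R$ over $0\prec R\preceq\Sigma$. This is reverse water-filling at level $(\beta-1)/(2\lambda)$, so noise directions are switched off exactly when $\beta\ge1+\ell$.

### 4.2 The Size of the Overcount

**Theorem 4.3 (Dimension-Free Overcounting).** *If $\beta>1+\ell$, then $r^*\le(\kappa+1)s$ in every model. If $\lambda=0$, then*

$$r^*\le\kappa s,$$

*and for all integers $s\ge1$ and $r$ with $s<r<(\kappa-1)s$, some model with $s$ factors has $r^*=r$.*

*Proof Sketch.* For $\lambda=0$, the matrix $H$ has constant diagonal $1-1/\beta$ and at least $r^*$ zero eigenvalues. Its other eigenvalues must make up the missing trace. The rank condition in (1) bounds two weighted sums of their excess, and Cauchy–Schwarz combines the two bounds. See Appendix C.

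### 4.3 The Optimization Landscape

**Theorem 4.4 (Spurious Local Minima).**

1. *Let $\beta\ge4/3+\ell$. Every stationary point has at most $s$ active latents. If $m\ge s$, every stationary point is a global minimizer or a strict saddle.*
2. *Let $1+\ell<\beta<(4-\ell)/3$. Then some model with $m=s+1$ has a local minimum that is not global.*

*Proof Sketch.* Part 1 combines (4) with Lemma 4.1. For part 2, two independent copies of a model from Theorem 4.2(3) compete for one spare latent. As the signal in the winning copy is weakened, the minimum stops being global before it stops being local. See Appendix D.

At $\lambda=0$ the boundaries in Theorems 4.2 and 4.4 coincide.

**Corollary 4.5 (The Threshold 4/3).** *For $\lambda=0$ and $\beta>1$, the following are equivalent.*

1. *$\beta\ge4/3$.*
2. *In every model and for every $m$, global minimizers have at most $s$ active latents.*
3. *In every model with $m\ge s$, every local minimum is global.*

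When $\lambda=0$, rescaling the coordinates of $Y$ and the parameters accordingly changes $\mathcal L$ by a constant. The results for $\lambda=0$ therefore hold for any positive diagonal observation noise covariance.

### 4.4 Retention of Factor Information

Let $\omega_1\ge\dots\ge\omega_n$ be the eigenvalues of $(\operatorname{diag}(\Sigma)^{-1}+2\lambda I)\Sigma$. For $\lambda=0$ these are the eigenvalues of the correlation matrix of $Y$.

**Proposition 4.6 (Retention).** *We have $r^*\ge\#\{k:\omega_k>\beta\}$, and $r^*=0$ if and only if $\beta\ge\omega_1$. In cases 2 and 4 of Theorem 4.2, with $m\ge s$, every global minimizer satisfies*

$$I(X;V)\ \ge\ \frac12\sum_{k:\,\omega_k>\beta}\log\frac{\omega_k^2}{\beta(2\omega_k-\beta)} .$$

The proof is in Appendix E.

## 5. Exact Examples

**One Factor, Two Latents.** Let $\lambda=0$, $\beta=15/14$ and $\sigma^2=1$. Take $\Sigma=I+\gamma\gamma^\top$ with $\gamma=(7,-3/\sqrt{11},-3/\sqrt{11})^\top$. For $a=(0.1,1.1,1.1)$,

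$$T=\begin{pmatrix}5&-2.1&-2.1\\-2.1&2&0.9\\-2.1&0.9&2\end{pmatrix}.$$

The eigenvalues are $7.1$, $1.1$ and $0.8$, the last with eigenvector $(1,1,1)$. Thus $H_{ii}=0.2/3=1-1/\beta$, so (5) holds and $r^*=2$. The second latent encodes $Y_2-Y_3$, which is pure observation noise. This happens at the global optimum of the population loss.

**Gradual Collapse.** Take $(n,m,s)=(100,10,5)$ and $\sigma^2=0.05$, as in the simulations of Vu et al. Let each factor have unit variance and load with weight 1 on its own 20 coordinates. For $\lambda=0$ we get $\omega_1=\dots=\omega_5=20.05/1.05\approx19.1$. Every local minimum therefore has exactly five active latents for $4/3\le\beta\le19$. With a full decoder covariance, none survives in this range.

## 6. Hyperparameter Selection

**A Window for β.** Suppose $m\ge s$ and

$$\tfrac43+2\lambda\sigma^2\le\beta<\omega_s .$$

By Theorem 4.4 and Proposition 4.6, every local minimum is global and has exactly $s$ active latents. For $\lambda=0$, the lower end of this window requires no knowledge of the data.

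**The Role of λ.** Reconstruction pressure does not act monotonically. At $\beta=1.3$, superfluous latents are possible at the optimum for $\ell<0.1$ and impossible for $0.1\le\ell\le0.3$. For $\ell>0.3$, all $\min(m,n)$ latents are active. A moderate $\lambda$ helps because it gives every coordinate a minimum weight $a_j\ge\ell/(\beta-1)$, and the feedback loop needs some coordinates of small weight.

## 7. Conclusion

With factorized decoder noise, the pairs $(\beta,\lambda)$ that exclude superfluous latents have an exact description, independent of the mixing matrix. For the β-VAE, the value $4/3$ governs both overcounting and spurious local minima.

These results concern the population loss and the number of latents. They do not assert that latent axes align with individual factors. Two questions remain open. The first is the exact worst-case ratio $r^*/s$ for $\lambda=0$ and $\beta<4/3$, which we place in $[\kappa-1,\kappa]$. The second is whether, for $\lambda>0$ and $m\ge s$, spurious local minima occur in the part of cases 2 and 4 with $\beta<4/3+\ell$.

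## References

- Guttman, L. (1954). Some necessary conditions for common-factor analysis. *Psychometrika* 19.
- Hasan, M. M., Wei, S., and Moharrer, A. (2019). Algebraic properties of Wyner common information solution under graphical constraints. arXiv:1901.06466.
- Hasan, M. M., Wei, S., and Moharrer, A. (2020). Latent factor analysis of Gaussian distributions under graphical constraints. arXiv:2001.02712.
- Higgins, I., et al. (2017). β-VAE: Learning basic visual concepts with a constrained variational framework. *ICLR*.
- Horn, A. (1954). Doubly stochastic matrices and the diagonal of a rotation matrix. *Amer. J. Math.* 76.
- Ichikawa, Y., and Hukushima, K. (2024). Learning dynamics in linear VAE: Posterior collapse threshold, superfluous latent space pitfalls, and speedup with KL annealing. *AISTATS*. arXiv:2310.15440.
- Lucas, J., Tucker, G., Grosse, R., and Norouzi, M. (2019). Don't blame the ELBO! A linear VAE perspective on posterior collapse. *NeurIPS*.
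- Saunderson, J., Chandrasekaran, V., Parrilo, P., and Willsky, A. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.* 33.
- Sra, S., Vishnoi, N., and Yıldız, O. (2018). On geodesically convex formulations for the Brascamp–Lieb constant. *APPROX/RANDOM*.
- Sula, E., and Gastpar, M. (2019). On Wyner's common information in the Gaussian case. arXiv:1912.07083.
- Tipping, M., and Bishop, C. (1999). Probabilistic principal component analysis. *J. R. Stat. Soc. B* 61.
- Vu, M., Wan, X., and Wei, S. (2026). Mutual information collapse explains disentanglement failure in β-VAEs. arXiv:2602.09277.
- Wang, P., Chen, P., Jiang, R., and Balzano, L. (2026). On the benign optimization landscape and geometry of heteroscedastic probabilistic PCA. arXiv:2606.27189.
- Wang, Z., and Ziyin, L. (2022). Posterior collapse of a linear latent variable model. *NeurIPS*. arXiv:2205.04009.
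- Wiesel, A. (2012). Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.* 60.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

### A.1 Proof of Lemma 3.1

Setting the derivatives in $A$, $B$ and $\Sigma_W$ to zero gives

$$A\Sigma_X=\Sigma B^\top,\qquad B=\Sigma_WA^\top M,\qquad \Sigma_W^{-1}=I+A^\top MA .$$

The last two equations give $BA=I-\Sigma_W$. Multiplying the first by $B$ on the left gives $(I-\Sigma_W)\Sigma_X=\Sigma_X-\Sigma_W$, so $\Sigma_X=I$. Hence $A=\Sigma B^\top$ and $R=\Sigma-AA^\top$.

With $\tilde A=M^{1/2}A$, the identity $A=\Sigma B^\top$ reads $T\tilde A=\tilde A(I+\tilde A^\top\tilde A)$. Rotate so that $\tilde A^\top\tilde A$ is diagonal. The nonzero columns of $\tilde A$ are then orthogonal eigenvectors of $T$, each with eigenvalue one plus its squared length. This is the stated form. Substitution shows that every such choice solves the three equations.

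At such a point,

$$M^{1/2}RM^{1/2}=T-\sum_{k\le r}(\mu_k-1)u_ku_k^\top\succ0,\qquad K=\sum_{k\le r}\log\mu_k=\log\frac{\det\Sigma}{\det R}.$$

This gives (2). Stationarity in $\Sigma_Z$ means $(\Sigma_Z)_{ii}=R_{ii}$, and multiplying by $M_{ii}$ gives (3). ∎

### A.2 Proof of Lemma 3.2

**Part 1.** Let $R_0=(\Sigma^{-1}+B^\top\Sigma_W^{-1}B)^{-1}$ be the covariance of $Y$ given $X$. Then $R\succeq R_0$ and

$$K\ge\log\det\Sigma_X-\log\det\Sigma_W=\log\det\Sigma-\log\det R_0 .$$

Write $d_i=(\Sigma_Z)_{ii}$. The bound $\log d_i+R_{ii}/d_i\ge1+\log R_{ii}$ and Hadamard's inequality give

$$\mathcal L\ge n+\log\det\Sigma+(\beta-1)K .$$

On a sublevel set, $K$ is therefore bounded, and so are $B$, $\Sigma_W$ and $\Sigma_W^{-1}$. It follows that the $R_{ii}$ are bounded away from zero. Each term $\log d_i+R_{ii}/d_i$ is then bounded below, and hence also above. This bounds $d_i$, $1/d_i$ and $R_{ii}$. Finally, $R\succeq A\Sigma_WA^\top$ bounds $A$.

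Sublevel sets are thus compact, and a minimizer exists. These bounds are uniform when $\Sigma$ ranges over a compact set of positive definite matrices.

**Part 2.** Use the form in Lemma 3.1, in which latent $m$ is inactive. Let $u$ be a unit eigenvector of $T$ with eigenvalue $\mu>1$, orthogonal to $u_1,\dots,u_r$. Set the last column of $A$ to $tM^{-1/2}u$ and the last row of $B$ to $tu^\top M^{1/2}$.

The variance of $u^\top M^{1/2}(Y-AX)$ changes from $\mu$ to $(1-t^2)^2\mu+t^2$. The components of $M^{1/2}(Y-AX)$ orthogonal to $u$ do not change, and $K$ grows by $\mu t^2$. So $\mathcal L$ changes by $\beta[\mu t^4-(\mu-1)t^2]$, which has negative curvature at $t=0$.

**Part 3.** At every stationary point, $0\prec R\preceq\Sigma$ and $\mathcal L=F(R)$, where

$$F(R)=\sum_i(1+\log R_{ii}+2\lambda R_{ii})+\beta\log\frac{\det\Sigma}{\det R}.$$

Let $R^*,M,T,H$ belong to a saturated point. We show that $R^*$ is the unique minimizer of $F$ on $\{0\prec R\preceq\Sigma\}$.

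Put $E=M^{1/2}R^*M^{1/2}=I-H$. Given $R$, define

$$\Xi=\log\big(E^{-1/2}M^{1/2}RM^{1/2}E^{-1/2}\big),\qquad v_i=\frac{E^{1/2}e_i}{\sqrt{E_{ii}}},\qquad \xi_i=\log\frac{R_{ii}}{R^*_{ii}} .$$

Each $v_i$ is a unit vector and $e^{\xi_i}=v_i^\top e^{\Xi}v_i$. Jensen's inequality gives $\xi_i\ge v_i^\top\Xi v_i$. Also $1+2\lambda R^*_{ii}=\beta E_{ii}$. Therefore

$$\begin{aligned}F(R)-F(R^*)&=\sum_i\big[\xi_i+2\lambda R^*_{ii}(e^{\xi_i}-1)\big]-\beta\operatorname{tr}\Xi\\&\ge\beta\sum_iE_{ii}\xi_i-\beta\operatorname{tr}\Xi\\&\ge\beta\operatorname{tr}(E\Xi)-\beta\operatorname{tr}\Xi=-\beta\operatorname{tr}(H\Xi).\end{aligned}$$

Since $R\preceq\Sigma$ and the logarithm is operator monotone, $\Xi\preceq\Lambda:=\log(E^{-1}T)$. The matrix $\Lambda$ is supported on the eigenvalues of $T$ above 1, so $H\Lambda=0$. Hence

$$-\operatorname{tr}(H\Xi)=\operatorname{tr}[H(\Lambda-\Xi)]\ge0.$$

Suppose equality holds throughout. Equality in Jensen's inequality gives $\Xi E^{1/2}=E^{1/2}\operatorname{diag}(\xi)$. Then $E\operatorname{diag}(\xi)=E^{1/2}\Xi E^{1/2}$ is symmetric, so $\operatorname{diag}(\xi)$ commutes with $E$ and $\Xi=\operatorname{diag}(\xi)$.

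- If $\lambda>0$, equality in $e^{\xi_i}-1\ge\xi_i$ forces $\xi=0$.
- If $\lambda=0$, the vanishing trace forces $H(\Lambda-\Xi)=0$. So $H_{ii}\xi_i=0$, and $H_{ii}=1-1/\beta>0$ gives $\xi=0$.

Thus $R=R^*$. A global minimizer exists and is stationary, so its residual is $R^*$. This fixes $\Sigma_Z$ and $AA^\top=\Sigma-R^*$. It therefore fixes $A$ up to rotation, and with it $B$ and $\Sigma_W$.

**Part 4.** Take $m=n$. An unsaturated point has $r<n$, so by part 2 a global minimizer is saturated. Hence (5) has a solution. Every solution yields a saturated point with $m=n$, so the solution is unique by part 3.

For $m\ge r^*$, a saturated point exists and is the global minimizer. For $m<r^*$ there is none, and part 2 forces $r=m$ at every global minimizer. ∎

## Appendix B. Proof of Theorem 4.2

### B.1 Proof of Lemma 4.1

Take $c'<c$ and put $S=T-c'I$. Then $S\succ0$ and $S\succeq(b-c)e_ie_i^\top$. Testing the latter on $S^{-1}e_i$ gives $(S^{-1})_{ii}\le1/(b-c)$.

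For $y>0$ we have $(1-c'-y)_+\le(1-c')^2/(4y)$. Applying this to the eigenvalues of $S$ gives

$$(I-T)_+\preceq\tfrac14(1-c')^2S^{-1}.$$

Take the $(i,i)$ entry and let $c'\uparrow c$. ∎

### B.2 A Two-Group Construction

From here on, $c=\ell/(\beta-1)$. On the domain of $\eta$, the sign of $\eta(x)$ is the sign of $x-c$.

**Lemma B.1 (Two-Group Models).** *Let $c<b_0<1<b_1$, and let $q,p_0,p_1$ be integers with $1\le q\le\min(p_0,p_1)$. Put $\alpha_j=\eta(b_j)p_j/q>0$. If*

$$(\alpha_0+\alpha_1)^2<\alpha_0(1-b_0)+\alpha_1(1-b_1), \tag{6}$$

*then some model has $n=p_0+p_1$, $s=p_0$ and $r^*=p_0+p_1-q$.*

*Proof.* Put

$$x=\alpha_0+\alpha_1,\qquad v=\big(\sqrt{\alpha_0/x},\sqrt{\alpha_1/x}\big)^\top,\qquad w=\big((1-x)I_2-\operatorname{diag}(b_0,b_1)\big)v .$$

Condition (6) says that $w^\top v>0$. So $L_2=ww^\top/(w^\top v)$ is positive semidefinite of rank one. The matrix $T_2=\operatorname{diag}(b_0,b_1)+L_2$ satisfies $T_2v=(1-x)v$. Its other eigenvalue is at least $b_1>1$.

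By the Schur–Horn theorem (Horn, 1954), $\mathbb R^{p_j}$ has an orthogonal projection of rank $q$ with constant diagonal $q/p_j$. Write it as $U_jU_j^\top$ with $U_j^\top U_j=I_q$, and put $U=U_0\oplus U_1$. Let $a$ equal $b_0$ on the first $p_0$ coordinates and $b_1$ on the rest. Define

$$L=U(L_2\otimes I_q)U^\top+\big[(I_{p_0}-U_0U_0^\top)\oplus0\big],\qquad T=\operatorname{diag}(a)+L .$$

Then $L\succeq0$ has rank $q+(p_0-q)=p_0$.

On the range of $U$, the matrix $T$ acts as $T_2\otimes I_q$. On the rest of the first group it acts as $b_0+1>1$, and on the rest of the second as $b_1>1$. So $T$ has $n-q$ eigenvalues above 1, and

$$H=x\,U(vv^\top\otimes I_q)U^\top .$$

On group $j$, the diagonal of $H$ is $\alpha_jq/p_j=\eta(b_j)$. Thus (5) holds.

Finally, set $M=\operatorname{diag}(a)/\sigma^2$ and

$$\Sigma=M^{-1/2}TM^{-1/2}=\sigma^2I+M^{-1/2}LM^{-1/2}.$$

This is the covariance of a model with $p_0$ factors, and Lemma 3.2(4) gives $r^*=n-q$. ∎

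### B.3 The Four Cases

**Cases 1 and 2.** Here $c\ge1$. Set every $a_i=c$. Then $T=c\Sigma/\sigma^2\succeq I$, so $H=0$ and (5) holds. If $c>1$, all $n$ eigenvalues of $T$ exceed 1. If $c=1$, exactly $s$ do, and the saturated point has $R=M^{-1}=\sigma^2I$. This gives the stated $\Sigma_Z$ and $AA^\top$.

In the other two cases $c<1$, and

$$\eta(1)=(1-c)\frac{\beta-1}{\beta-\ell},\qquad\text{so}\qquad \eta(1)\ge\frac{1-c}4\iff3\beta\ge4-\ell. \tag{7}$$

**Case 3.** By (7) and continuity, choose $b_0\in(c,1)$ and $b_1>1$ with $4\eta(b_1)<2-b_0-b_1$. Put

$$p_1=q+1,\qquad p_0=\lceil q\,\eta(b_1)/\eta(b_0)\rceil\ge q .$$

As $q\to\infty$, both $\alpha_0$ and $\alpha_1$ tend to $\eta(b_1)$. So (6) holds for large $q$, and Lemma B.1 gives $r^*=s+1$.

**Case 4.** Let $a$ solve (5). Since $H\succeq0$, every $a_j\ge c$. Suppose some $a_i>1$. By (1), Lemma 4.1 applies with $b=a_i$, and

$$\eta(1)\le\eta(a_i)=H_{ii}<\frac{1-c}4 .$$

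This contradicts (7). Hence all $a_i\le1$ and $T\preceq I+L$. By Weyl's inequality, $T$ has at most $s$ eigenvalues above 1. ∎

## Appendix C. Proof of Theorem 4.3

**Upper bounds.** Let $a$ solve (5), and put

$$h_i=1-a_i,\qquad \theta=1-\frac{1+\ell}{\beta}>0,\qquad \mathcal C=\{i:h_i>\theta\}.$$

Direct calculation gives $\eta(1-\theta)=\theta$ and $1-c=\kappa^2\theta$. Since every $a_i\ge c$, we have $h_i\le\kappa^2\theta$. Since $\eta$ is nondecreasing, $0\le H_{ii}\le\theta$ on $\mathcal C$ and $H_{ii}\ge\theta$ off $\mathcal C$.

We have $H\succeq I-T=\operatorname{diag}(h)-L$. Restrict this to $\mathcal C$ and conjugate by $\operatorname{diag}(h_i^{-1/2})$. The matrix on the left is positive semidefinite, and at least $|\mathcal C|-s$ of its eigenvalues are $\ge1$. Taking its trace gives $\sum_{i\in\mathcal C}(1-H_{ii}/h_i)\le s$. Using $0\le H_{ii}\le\theta<h_i$, we deduce

$$\sum_{i\in\mathcal C}\frac{h_i-\theta}{h_i}\le s,\qquad \sum_{i\in\mathcal C}(\theta-H_{ii})\le\theta s. \tag{8}$$

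Let $x_1\ge x_2\ge\cdots$ be the eigenvalues of $I-T$ that exceed $\theta$, with orthonormal eigenvectors $z_j$. Since $I-T\preceq\operatorname{diag}(h)$, each $x_j$ is at most the $j$-th largest $h_i$. By (8),

$$\sum_j\frac{x_j-\theta}{x_j}\le s. \tag{9}$$

The same matrix inequality gives $x_j-\theta\le\sum_{i\in\mathcal C}(h_i-\theta)z_{ji}^2$. Moreover, $\sum_jx_jz_{ji}^2\le H_{ii}\le\theta$ for $i\in\mathcal C$. Using $h_i\le\kappa^2\theta$ and (8),

$$\sum_jx_j(x_j-\theta)\le\theta\sum_{i\in\mathcal C}(h_i-\theta)\le\kappa^2\theta^2s. \tag{10}$$

Cauchy–Schwarz applied to (9) and (10) gives $\sum_j(x_j-\theta)\le\kappa\theta s$. Since $\operatorname{rank}H\le n-r^*$,

$$\operatorname{tr}H\le(n-r^*)\theta+\kappa\theta s .$$

On the other hand, (8) gives $\operatorname{tr}H\ge(n-s)\theta$, so $r^*\le(\kappa+1)s$. If $\lambda=0$, then $\operatorname{tr}H=n\theta$ exactly, so $r^*\le\kappa s$.

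**Lower bound.** For $\lambda=0$ we have $c=0$ and $\eta\equiv\kappa^{-2}$. Apply Lemma B.1 with $p_0=q=s$ and $p_1=r$. As $b_0\downarrow0$ and $b_1\downarrow1$, condition (6) becomes $(1+r/s)^2<\kappa^2$, which holds by assumption. The resulting model has $r^*=r$. ∎

## Appendix D. Proof of Theorem 4.4

### D.1 The Benign Regime

Suppose a stationary point has some $a_i>1$. By (4) and Lemma 4.1, applied with lower constant $0$,

$$\tfrac14\le1-\frac1{\beta-\ell}=\eta(1)\le\eta(a_i)\le H_{ii}<\tfrac14 ,$$

a contradiction. So $T\preceq I+L$ has at most $s$ eigenvalues above 1, and $r\le s$.

Let $m\ge s$. A saturated point is a global minimizer by Lemma 3.2(3). An unsaturated point has $r<s\le m$, so it is a strict saddle by Lemma 3.2(2). ∎

### D.2 Existence of Spurious Minima

By Theorem 4.2(3), there is a covariance $\Sigma^0=\sigma^2I+G$ with $G\succeq0$, $\operatorname{rank}G=s_0$ and $r^*=s_0+1$. Put

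$$\Sigma_t=\big(\sigma^2I+(1-t)G\big)\oplus\Sigma^0\quad(0\le t\le1),\qquad m=2s_0+1 .$$

For $t<1$ this model has $s=2s_0$ factors. Write $\mathcal L_t$ for its loss. The matrix $T$ is block diagonal. Let $\delta_t$ be the $(s_0+1)$-th largest eigenvalue of its first block minus that of its second. This function is continuous in $t$ and in the parameters.

**Step 1: no global minimizer has $\delta_t=0$.** Suppose one does, and let $\nu$ be the common eigenvalue.

Assume $\nu>1$. Keep $\Sigma_Z$ fixed, and select the top $s_0$ eigenvectors of each block together with the next eigenvector of either block. Both selections use the $m$ largest eigenvalues of $T$. By (2), both give global minimizers, so both satisfy (3). But the left sides of (3), summed over the second block, differ by $\nu-1\ne0$.

Assume $\nu\le1$. Then $T$ has at most $2s_0<m$ eigenvalues above 1, so the minimizer is saturated by Lemma 3.2(2). Its second block solves (5) for $\Sigma^0$ with at most $s_0$ eigenvalues above 1. This contradicts $r^*=s_0+1$.

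**Step 2: the sign changes.** At $t=0$, exchanging the blocks preserves the loss and negates $\delta_0$. So some global minimizer has $\delta_0>0$.

At $t=1$, equation (5) is solved by $a_i=(1+\ell)/\beta<1$ on the first block, together with the solution for $\Sigma^0$ on the second. This uses $s_0+1\le m$ latents. By Lemma 3.2(3), every global minimizer has $\delta_1<0$.

**Step 3: the minimum persists locally.** Let $\mathcal T$ be the set of $t$ for which some global minimizer has $\delta_t\ge0$. It is closed, by continuity and the uniform compactness in A.2. By Step 2, $t_*=\max\mathcal T$ exists and $t_*<1$.

The global minimizers of $\mathcal L_{t_*}$ with $\delta_{t_*}\ge0$ form a nonempty compact set. By Step 1, $\delta_{t_*}>0$ on it. Choose an open neighborhood $\mathcal O$ of this set whose closure is compact and lies in $\{\delta_{t_*}>0\}$. The boundary of $\mathcal O$ contains no global minimizer, so

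$$\min_{\partial\mathcal O}\mathcal L_{t_*}>\min_{\overline{\mathcal O}}\mathcal L_{t_*}.$$

For $t<1$ slightly above $t_*$, this strict inequality persists and $\delta_t>0$ on $\overline{\mathcal O}$. Hence $\mathcal L_t$ has a local minimum in $\mathcal O$. It is not global, because $t\notin\mathcal T$. ∎

## Appendix E. Proof of Proposition 4.6

At the saturated point, $\Sigma_Z=\operatorname{diag}(R)\preceq\operatorname{diag}(\Sigma)$. Hence $\beta M\succeq\operatorname{diag}(\Sigma)^{-1}+2\lambda I$. The matrix $T$ has the same spectrum as $\Sigma^{1/2}M\Sigma^{1/2}$, so its ordered eigenvalues satisfy $\mu_k\ge\omega_k/\beta$. This proves the lower bound on $r^*$.

The point $A=0$, $B=0$, $\Sigma_W=I$, $\Sigma_Z=\operatorname{diag}(\Sigma)$ is stationary, and its $T$ has eigenvalues $\omega_k/\beta$. If $\beta\ge\omega_1$, it is saturated and $r^*=0$. If $\beta<\omega_1$, the lower bound gives $r^*\ge1$.

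In cases 2 and 4 with $m\ge s$, the global minimizer is saturated and $\sigma^2M\preceq I$. In the coordinates of Lemma 3.1,

$$\operatorname{Cov}(X\mid V)=\sigma^2BB^\top+\Sigma_W\preceq\operatorname{diag}\Big(\frac{2\mu_1-1}{\mu_1^2},\dots,\frac{2\mu_{r^*}-1}{\mu_{r^*}^2},1,\dots,1\Big).$$

Since $\Sigma_X=I$,

$$I(X;V)=-\tfrac12\log\det\operatorname{Cov}(X\mid V)\ge\frac12\sum_{k\le r^*}\log\frac{\mu_k^2}{2\mu_k-1}.$$

Each summand is nonnegative and increasing in $\mu_k\ge1$. Substituting $\mu_k\ge\omega_k/\beta$ in the terms with $\omega_k>\beta$ and dropping the others gives the claim. ∎
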